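\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{Stability of generalized exponential marked Hawkes processes: an exact criterion and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear Hawkes processes with finitely many Markov marks, where the marks modulate the excitation and the events drive the marks. We give a necessary and sufficient condition for geometric ergodicity with exponential moments: the growth exponent of an averaged differential inclusion must be negative. Under this condition, sparse likelihood estimation has the oracle properties. We then prove that the existence of a stationary version is algorithmically undecidable. This holds with nine event types, a single decay rate and no inhibition, even if the process is known either to be transient or to have a stationary law with moments of all orders. Exponential ergodicity can always be certified by a finite computation, whereas neither stationarity nor its failure can.
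\end{abstract}

\section{Introduction}
The linear Hawkes process of \cite{Hawkes} describes events that trigger further events, such as earthquakes, market orders and posts on a web service. Without marks, one number settles its stability, namely the spectral radius of the matrix of integrated kernels, see \cite{BM}. In applications, the excitation often depends on a mark. In the generalized exponential marked Hawkes process (GEMHP) of \cite{Clinet}, and in the state-dependent Hawkes process of \cite{MP}, an event of type $j$ moves the mark according to a transition kernel $Q_j$. Marks and events then drive each other. The branching representation is lost, and there is a different matrix $\Phi(x)$ of integrated kernels for each current mark $x$.

The asymptotic statistics of these models rests on ergodicity. In \cite{Clinet}, geometric ergodicity with an exponential weight was proved under regularity conditions and the following contraction condition.
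\begin{description}
\item[\textnormal{[L2]}] There are $\kappa\in(0,\infty)^d$ and $\rho<1$ such that $\Phi(x)^{\top}\kappa\le\rho\kappa$ for all $x$.
\end{description}
In \cite{Goda}, this was the basis for the oracle properties of the penalized method to ordinary method (P-O) estimator of \cite{SY}. For the process marked by topics, Assumption 5.4 of \cite{Goda} asks instead that the spectral radius of $\Phi(x)$ be uniformly below one. In \cite{MP}, the asymptotics of the maximum likelihood estimator was left open because stationarity and ergodicity were not available. To our knowledge, only sufficient conditions have been found for this class. We ask what takes the place of the spectral radius, and we give two answers for finite mark spaces.
\begin{itemize}
\item Geometric ergodicity with an exponential weight holds if and only if a deterministic exponent $\chi$ is negative (Theorem \ref{thm:criterion}). The individual kernels $Q_j$ need not be irreducible. The condition [L2] is not necessary, and a bound below one on the spectral radii of the $\Phi(x)$ is neither necessary nor sufficient.
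\item No computable criterion exists for stationarity, with or without polynomial moments (Theorem \ref{thm:undec}). Moreover, every checkable sufficient condition for stationarity misses some stationary process, and the same is true for transience.
\end{itemize}

The closest previous study for the second result is \cite{BK}, where stationarity was shown to be undecidable for signed ReLU Hawkes processes. Earlier results of this kind concern saturated linear systems \cite{BBKT} and constrained random walks \cite{Gamarnik}. Our processes have neither inhibition nor a nonlinear link. We use logarithms of intensities as noisy stopwatches. The idea of simulating counter machines by stopwatches comes from hybrid automata, see \cite{HKPV}. For the first result, sufficiency follows the fluid limit method of queueing theory \cite{Dai,GM}, with averaging of a fast variable as in \cite{HK}. For necessity, we show that a fluid solution that does not decay can be amplified at an arbitrarily small exponential cost. That proof counts Markov paths with given transition numbers, as in \cite{Whittle}.

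Section \ref{sec:model} introduces the model. The criterion is in Section \ref{sec:criterion}, and the undecidability theorem is in Section \ref{sec:undec}. Section \ref{sec:app} contains the application to sparse estimation and some examples. Proofs are collected in Appendix \ref{app}.

\section{Generalized exponential marked Hawkes process}\label{sec:model}
\subsection{Definition}
We write $|\cdot|$ for the $\ell^1$-norm. Let $\X$ be a finite set and $Q_1,\dots,Q_d$ stochastic matrices on $\X$. Let $B\in\R^{m\times m}$ have eigenvalues with positive real parts, and let $a_i,b_{jx}\in\R^m$ be such that
\[
h_{ij}(s,x)=\langle a_i,e^{-sB}b_{jx}\rangle\ge0,\qquad s\ge0,\ x\in\X,\ i,j=1,\dots,d.
\]

\begin{definition}
A linear GEMHP is the marked point process driven by the following Markov process $(Y_t,X_t)$. Events of type $i$ occur with intensity
\[
\lambda^i_t=\mu_i(X_{t-})+\langle a_i,Y_{t-}\rangle .
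\]
At an event of type $j$, the new mark $x'$ is drawn from $Q_j(X_{t-},\cdot)$, and $Y$ jumps by $b_{jx'}$. Between events, $X$ is constant and $\dot Y=-BY$.
\end{definition}

This includes the product kernels of \cite{Clinet,Goda} and the mark-dependent decay rates of \cite{MP}. The matrices in the introduction are
\[
\Phi_{ij}(x)=\sum_{x'}Q_j(x,x')\int_0^\infty h_{ij}(s,x')\,ds .
\]
We always assume the following conditions.
\begin{description}
\item[\textnormal{[M1]}] $\mu_i(x)>0$ for all $i$ and $x$.
\item[\textnormal{[M2]}] The matrix $Q_1+\dots+Q_d$ is irreducible.
\end{description}

Let $\cE$ be the set of triples $e=(j,x,x')$ with $Q_j(x,x')>0$. We regard $e$ as an edge of type $j(e)=j$ from $e^-=x$ to $e^+=x'$. We put $Q_e=Q_j(x,x')$, $b_e=b_{jx'}$ and $h_{ie}=h_{ij}(\cdot,x')$. The events thus form a walk in a strongly connected multigraph on $\X$. Let $\cC$ be the closed convex cone generated by the vectors $e^{-sB}b_e$, where $s\ge0$ and $e\in\cE$. The state space is $\cC\times\X$, and $\langle a_i,\cdot\rangle\ge0$ on $\cC$.

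\subsection{Basic properties}
Let $P^t$ be the transition kernel and $N_t$ the total number of events in $(0,t]$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[\textnormal{(i)}] For each $\tau>0$, there are $a_0,C>0$ such that $E_{y,x}[e^{aN_\tau}]\le e^{Ca(1+|y|)}$ for $0\le a\le a_0$. Moreover, $P^t$ preserves bounded continuous functions.
\item[\textnormal{(ii)}] There is a nonzero measure $\nu$ with the following property. For every $R$ and every sufficiently large $t$, there is $c>0$ such that $P^t((y,x),\cdot)\ge c\nu$ whenever $|y|\le R$. In particular, there is at most one invariant law.
\end{enumerate}
\end{lemma}

We write $\|\varsigma\|_V=\sup_{|\psi|\le V}|\int\psi\,d\varsigma|$ for a signed measure $\varsigma$.

\begin{definition}
The process is exponentially ergodic if there are an invariant law $\Pi$, positive constants $a,a',c,C$, a constant $r<1$, and a function $V$ with $ce^{a|y|}\le V(y,x)\le Ce^{a'|y|}$ and $\Pi(V)<\infty$, such that
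\[
\|P^t((y,x),\cdot)-\Pi\|_V\le CV(y,x)r^t\qquad\text{for all $t\ge0$ and $(y,x)$}.
\]
\end{definition}

\section{Exact criterion for exponential ergodicity}\label{sec:criterion}
When the intensities are large, the mark moves much faster than $Y$, and only its local occupation law $\pi$ matters. For $z\in\R^m$ and a probability vector $\pi$ on $\X$, define the flow
\[
f_e(z,\pi)=\langle a_{j(e)},z\rangle\,\pi(e^-)\,Q_e,\qquad e\in\cE .
\]
For $f\in\R^{\cE}$, let $\partial f(x)=\sum_{e^+=x}f_e-\sum_{e^-=x}f_e$. A nonnegative $f$ with $\partial f=0$ is called a circulation.

\begin{definition}
A solution of the averaged system on an interval consists of a locally absolutely continuous path $z(t)\in\cC$ and a measurable path of probability vectors $\pi(t)$ such that, almost everywhere,
\begin{equation}\label{eq:avg}
\dot z=-Bz+\sum_{e\in\cE}f_e(z,\pi)b_e,\qquad \partial f(z,\pi)=0 .
\end{equation}
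Let $S(t)$ be the supremum of $|z(t)|$ over all solutions on $[0,t]$ with $|z(0)|\le1$. The growth exponent is
\[
\chi=\inf_{t>0}\frac1t\log S(t)\in[-\infty,\infty).
\]
\end{definition}

The second equation in (\ref{eq:avg}) says that $\pi$ is invariant for the mixture of the $Q_j$ with weights proportional to $\langle a_j,z\rangle$. Hence the system is nonlinear in $z$, although the Hawkes process is linear. If the mixture has several invariant laws, all of them are admitted. The system is positively homogeneous, so $S(t+s)\le S(t)S(s)$. Also, $S(t)\le e^{Ct}$.

\begin{lemma}\label{lem:back}
We have $\chi\ge0$ if and only if there is a solution on $(-\infty,0]$ with $\sup_t|z(t)|\le1$ and $|z(0)|\ge1/2$.
\end{lemma}

Our first main result covers all parameter values, including the critical case $\chi=0$.

\begin{theorem}\label{thm:criterion}
Under \textnormal{[M1]--[M2]}, the following statements are equivalent.
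\begin{enumerate}
\item[\textnormal{(i)}] $\chi<0$.
\item[\textnormal{(ii)}] The process is exponentially ergodic.
\item[\textnormal{(iii)}] There is an invariant law $\Pi$ such that $E_\Pi[e^{aN_1}]<\infty$ for some $a>0$.
\end{enumerate}
Moreover, if $\chi\ge0$ and an invariant law $\Pi$ exists, then $n^{-1}\log\Pi(|y|\ge n)\to0$ as $n\to\infty$.
\end{theorem}

In particular, exponential ergodicity does not depend on the baselines. A property is called semi-decidable if some algorithm terminates exactly on the inputs that have the property.

\begin{proposition}\label{prop:cert}
Among linear GEMHPs with rational coefficients that satisfy \textnormal{[M1]--[M2]}, exponential ergodicity is semi-decidable.
\end{proposition}

We do not know whether it is decidable, and we do not treat infinite mark spaces.

\section{Undecidability of stationarity}\label{sec:undec}
\subsection{Statement}
We call the process \emph{stable} if it has an invariant law $\Pi$ with $\int|y|^p\,d\Pi<\infty$ for all $p\ge1$. We call it \emph{transient} if $\sum_i\lambda^i_t\to\infty$ almost surely from every initial state. A transient process has no stationary version.

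Let $\cH$ be the class of processes satisfying [M2] such that
\[
d=9,\qquad \mu_i\equiv1,\qquad h_{ij}(s,x)=g_{ij}(x)e^{-s},
\]
where the $g_{ij}(x)$ are nonnegative rationals, the $Q_j$ have entries in $\{0,1\}$, and every $\Phi(x)$ has spectral radius at most one.

A two-counter machine is a finite program acting on two nonnegative integers, both initially zero. An instruction increments a counter, or branches according to whether a counter is zero and decrements it if it is not, or halts. Non-halting of such machines is not semi-decidable, see \cite{Minsky}.

\begin{theorem}\label{thm:undec}
There is an algorithm that turns a two-counter machine $\mathfrak M$ into two processes $H^+,H^-\in\cH$ with the following properties.
\begin{enumerate}
\item[\textnormal{(i)}] If $\mathfrak M$ halts, then $H^+$ is transient and $H^-$ is stable.
\item[\textnormal{(ii)}] If $\mathfrak M$ does not halt, then $H^+$ is stable and $H^-$ is transient.
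\end{enumerate}
\end{theorem}

The next statement follows at once, by using $H^+$ for the property and $H^-$ for its negation.

\begin{corollary}
Consider any property that all stable processes have and no transient process has. Neither this property nor its negation is semi-decidable on $\cH$. This applies to the existence of a stationary version, of one with finite mean intensity, and of one with moments of all orders.
\end{corollary}

Together with Proposition \ref{prop:cert}, this places the limit of what can be certified between exponential moments and polynomial moments of all orders.

\subsection{Construction}\label{sec:constr}
The nine types are a clock $0$ and eight registers. These are a store $\mathsf s$, two timers $\mathsf t_1,\mathsf t_2$, a reference $\mathsf r$, and four working registers $\mathsf u,\mathsf w,\mathsf c_1,\mathsf c_2$. The clock neither excites nor is excited, so it is a Poisson process of rate one. We call its events \emph{ticks} and the intervals between them \emph{periods}.

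A mark consists of the state $q$ of a finite controller and the list of registers that have fired in the current period, in order of first firing. A register event updates only the list. A tick updates $q$ as a function of $q$ and the list, and empties the list. Each $q$ specifies an $8\times8$ matrix $G$, and we set $g_{ij}=G_{ij}$ for registers $i,j$. Thus $Y\in\R_+^8$, $\lambda^i_t=1+Y^i_{t-}$, and
\begin{equation}\label{eq:sde}
dY_t=(G_t-I)Y_t\,dt+G_t\mathbf 1\,dt+dM_t,
\end{equation}
where $M$ is a martingale with bounded jumps.

The \emph{verdict} of a period on a working register $i$ is positive if $i$ fires in the period and $\mathsf r$ has not fired earlier in it. Otherwise it is negative. To give the working registers \emph{velocities} $v_i\in\{-2,\dots,2\}$ means to take $G$ diagonal with
\[
G_{\mathsf{ss}}=1,\qquad G_{\mathsf{rr}}=1-\frac2{40},\qquad G_{ii}=1-\frac{2-v_i}{40}.
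\]
Velocities and matrix entries that are not mentioned are zero. The controller repeats \emph{rounds} of four steps, and clears its memory after each round.

\begin{description}
\item[Step 1 (mixing).] For one period, all entries of $G$ equal $1/8$.
\item[Step 2 (drawing a unit).] The velocity $v_{\mathsf u}$ is $1,-1,1,\dots$ in successive periods, and $G_{\mathsf t_2\mathsf t_2}=1$. The step ends with the first period in which $\mathsf t_1$ does not fire. If the verdict of that period on $\mathsf u$ is negative, all velocities and verdicts are reversed in Step 3.
\item[Step 3 (simulation).] The controller runs the program below. If the program reaches the halting instruction, the controller raises a \emph{flag} and sets all velocities to zero. In any case, the step ends with the first period in which $\mathsf t_2$ does not fire.
\item[Step 4 (boost or damp).] This step lasts one period. A \emph{boost} has the single nonzero entry $G_{\mathsf t_1\mathsf s}=\Gamma$, and a \emph{damp} has $G=0$. The process $H^+$ boosts exactly when the flag is raised, and $H^-$ exactly when it is not.
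\end{description}
Here $\Gamma$ is an absolute integer, fixed in (\ref{eq:Gamma}).

The program is built from one operation. In $\mathrm{Move}(i;\dots)$, we use $v_i=-1$ and the listed velocities, up to the end of the first period whose verdict on $i$ is negative. We define
\begin{align*}
\mathrm{Add}(i,k)&:\quad \mathrm{Move}(\mathsf u;\,v_{\mathsf w}=1,\,v_i=k),\ \text{then}\ \mathrm{Move}(\mathsf w;\,v_{\mathsf u}=1),\\
\mathrm{Double}(i)&:\quad \mathrm{Move}(i;\,v_{\mathsf w}=2),\ \text{then}\ \mathrm{Move}(\mathsf w;\,v_i=1).
\end{align*}
The program begins with $\mathrm{Add}(\mathsf c_1,1)$ and $\mathrm{Add}(\mathsf c_2,1)$, and then follows $\mathfrak M$. An increment of counter $l$ is $\mathrm{Add}(\mathsf c_l,2)$. A branching instruction begins with $\mathrm{Add}(\mathsf c_l,-2)$. If the last verdict on $\mathsf c_l$ is positive, the nonzero branch is taken. Otherwise the program performs $\mathrm{Add}(\mathsf c_l,2)$ and takes the zero branch. After each instruction, Double is applied to $\mathsf u$, $\mathsf c_1$ and $\mathsf c_2$.

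Let $x_0$ be the mark at the start of a round, and let $\X$ consist of the marks reachable from $x_0$. From any mark, at most four consecutive ticks lead to $x_0$, so [M2] holds. The matrix $\Phi(x)$ is $G$ with a zero row and column added, and its spectral radius is at most one. Hence $H^\pm\in\cH$.

\section{Application and examples}\label{sec:app}
\subsection{Oracle properties}
Consider constant baselines and the kernels $h_{ij}(s,x)=\alpha_{ijx}e^{-\beta_{ijx}s}$ of \cite{MP}, where $(j,x)$ ranges over the pairs $(j(e),e^+)$. Let $Y_0=0$. The parameter $\vartheta=(\mu,\alpha,\beta)$ lies in a compact box in which $\mu$ and $\beta$ are positive and each $\alpha_{ijx}$ has lower endpoint $0$. Let $\theta$ collect the $\mu_i$ and the pairs $(\alpha_{ijx},\beta_{ijx})$ with $\alpha^*_{ijx}>0$, and suppose that its true value $\theta^*$ is interior. The other decay rates are unidentified nuisance parameters.

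The $Q_j$ enter the likelihood through a separate factor, so we maximize
\[
l_T(\vartheta)=\sum_{i=1}^d\Big(\int_0^T\log\lambda^i_t(\vartheta)\,dN^i_t-\int_0^T\lambda^i_t(\vartheta)\,dt\Big),
\]
where $N^i$ counts the events of type $i$. We then set to zero every $\alpha_{ijx}$ whose estimate is at most $c_T$, where $c_T\to0$ and $\sqrt Tc_T\to\infty$, and maximize again. Call the result $\check\vartheta_T$. The P-O estimator of \cite{Goda} with $q=1$ has this form.

\begin{corollary}\label{cor:oracle}
Suppose that $\chi<0$ at the true parameter. With probability tending to one, $\check\alpha_T$ and $\alpha^*$ have the same zeros. Moreover, $\sqrt T(\check\theta_T-\theta^*)\to^dN(0,\Lambda^{-1})$, where $\Lambda=\sum_iE[(\partial_\theta\lambda^i_0)^{\otimes2}/\lambda^i_0]$ is computed for the stationary version.
\end{corollary}

\subsection{Marks without feedback}
Let $Q_j=Q$ for all $j$, with invariant law $\pi$, and put $\bar\Phi=\sum_x\pi(x)\Phi(x)$. Then $\chi<0$ if and only if $\bar\Phi$ has spectral radius below one. Indeed, bounded solutions on $(-\infty,0]$ correspond, through $w_i=\langle a_i,z\rangle$, to bounded nonnegative solutions of $w=\bar h*w$, where $\bar h=\sum_x\pi(x)h(\cdot,x)$. If the spectral radius is below one, the componentwise inequality $\sup w\le\bar\Phi\sup w$ forces $w=0$. Otherwise $\int_0^\infty e^{-\gamma s}\bar h(s)ds$ has a nonzero fixed vector $v\ge0$ for some $\gamma\ge0$, and $w(t)=e^{\gamma t}v$ is a solution. Lemma \ref{lem:back} gives the claim. Without marks, this is the classical condition.

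\subsection{Two types with a common decay rate}
Let $d=2$ and $h_{ij}(s,x)=g_{ij}(x)e^{-s}$, and let $Q_1,Q_2$ be irreducible. Write $\pi_z$ for the invariant law of $(z_1Q_1+z_2Q_2)/|z|$ and $\Psi(z)=\sum_x\pi_z(x)\Phi(x)z$. The averaged system is $\dot z=-z+\Psi(z)$. The process is exponentially ergodic if and only if
\[
\Psi(z)=rz\quad\text{has no solution with } z\in\R_+^2\setminus\{0\}\text{ and } r\ge1 .
\]
Indeed, such a $z$ gives the solution $e^{(r-1)t}z$. If there is none, the growth rate of $|z|$ is bounded above by a negative constant near the equilibria of the direction $z/|z|$. The direction solves a smooth scalar equation, so it is monotone and spends a bounded time away from these equilibria. Hence $\chi<0$.

\subsection{Failure of spectral radius conditions}
Let $d=2$, and let the mark record the last two event types. An event excites only if its type differs from that of the previous event, and it does so with kernel $\gamma e^{-s}$. In model A it excites its own type, and in model B the other type. Both models have the averaged system
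\[
\dot z_i=-z_i+\gamma\,\frac{z_1z_2}{z_1+z_2},\qquad i=1,2 .
\]
Thus $\frac{d}{dt}|z|\le(\gamma/2-1)|z|$, with equality on the diagonal, and $\chi=\gamma/2-1$. Both models are exponentially ergodic exactly when $\gamma<2$, while [L2] requires $\gamma<1$. Every $\Phi(x)$ has spectral radius $\gamma$ in model A and spectral radius $0$ in model B.

\appendix
\section{Proofs}\label{app}
The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Proofs of Section \ref{sec:model}}
\begin{proof}[Proof of Lemma \ref{lem:basic}]
(i) We have $|Y_t|\le C(|y|+N_t)$, so the total intensity is at most $C(1+|y|+N_{t-})$. Thus $N$ is dominated by a Yule process started from $\lceil1+|y|\rceil$ individuals. Its size at time $\tau$ is a sum of that many independent geometric variables. This proves non-explosion and the bound for one small $a_0$. Jensen's inequality gives the bound for $a\le a_0$. The density of the marked events on $(0,t]$ is continuous in $y$, and so is $Y_t$ for given events. The last assertion follows from Scheff\'e's lemma.

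(ii) We vary the event times, as in \cite{DLO,Clinet}. The span $L$ of $\cC$ is invariant under $B$. Fix a mark $x_0$ and a closed walk $e_1,\dots,e_k$ from $x_0$ that uses every edge at least $1+\dim L$ times. Put $\Theta(s)=\sum_le^{-s_lB}b_{e_l}$ for $s\in\R^k$. Since $L$ has a basis of vectors $e^{-sB}b_e$ and $B$ is invertible, $\Theta\colon\R^k\to L$ is a submersion at some point. By analyticity, it is a submersion at some point of $\{1>s_1>\dots>s_k>0\}$. The image of Lebesgue measure on this set therefore dominates a multiple of Lebesgue measure on a ball in $L$, of radius $2\delta$ say. Let $\nu$ be the product of Lebesgue measure on the concentric ball of radius $\delta$ and the point mass at $x_0$.

Start with $|y|\le R$. With probability bounded below, the events in $(0,1]$ follow a fixed walk to $x_0$, and no event occurs in $(1,t-1]$. For large $t$, this gives $|e^{-B}Y_{t-1}|\le\delta$. By [M1], the density of seeing exactly the events $e_l$ at the times $t-s_l$ in the last unit of time is bounded below. In that case $Y_t=e^{-B}Y_{t-1}+\Theta(s)$, which proves the minorization. Every skeleton chain is thus irreducible and aperiodic, and bounded sets are small for it. Uniqueness follows.
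\end{proof}

\subsection{Proofs of Section \ref{sec:criterion}}
We use the following compactness argument three times. Any sequence of probability-vector-valued paths $\pi_k$ has a subsequence converging weakly-$*$ in $L^\infty$ to such a path $\pi$. If also $z_k\to z$ locally uniformly, then $f(z_k,\pi_k)\to f(z,\pi)$ weakly on bounded intervals, because $f$ is bilinear. Hence the integrated form of (\ref{eq:avg}) passes to the limit, even if it holds for $(z_k,\pi_k)$ only up to an error tending to zero.

\begin{proof}[Proof of Lemma \ref{lem:back}]
If such a solution exists, then $1/2\le S(kt)\le S(t)^k$ for all $k$ and $t$, so $\chi\ge0$.

Conversely, let $\chi\ge0$ and $L>0$. Suppose that every solution on $[0,L]$ satisfies $|z(L)|\le\frac12\sup_{[0,L]}|z|$. Along any longer solution, the suprema of $|z|$ over consecutive intervals of length $L$ then decrease at least by the factor $2$. This gives $S(kL)\to0$, a contradiction. After shifting and scaling, we therefore have a solution on $[-L,0]$ with $\sup|z|=1$ and $|z(0)|>1/2$. These solutions are uniformly Lipschitz, and we pass to a limit as $L\to\infty$.
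\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}, \textnormal{(i)$\Rightarrow$(ii)$\Rightarrow$(iii)}]
Choose $\tau$ with $S(\tau)\le1/4$, and let $n=|y|\ge1$. Let $N^e$ count the traversals of $e$, and put
\[
M^e_t=N^e_t-\int_0^t\lambda^{j(e)}_s1_{\{X_s=e^-\}}Q_e\,ds .
\]
By Lemma \ref{lem:basic} (i), there is $C_1$ with $P[N_\tau>C_1n]\le e^{-n}$. On the complementary event, $\langle M^e\rangle_\tau\le Cn$. By Bernstein's inequality for martingales, the event
\[
A_\delta=\Big\{N_\tau\le C_1n,\ \max_e\sup_{t\le\tau}|M^e_t|\le\delta n\Big\}
\]
satisfies $P[A_\delta^c]\le Ce^{-c_\delta n}$ with $c_\delta>0$.

We claim that, for some $\delta>0$ and all large $n$, $|Y_\tau|\le n/2$ on $A_\delta$. Otherwise there are sample paths violating this with $\delta\to0$ and $n\to\infty$. Along them, $Y/n$ is bounded. Let $\pi_n(t)$ be the point mass at $X_t$. Then $N^e_t/n=\int_0^tf_e(Y_s/n,\pi_n(s))ds+o(1)$ uniformly on $[0,\tau]$. The numbers of entrances to and exits from a mark differ by at most one. Hence $(Y/n,\pi_n)$ satisfies both equations of (\ref{eq:avg}) in integrated form up to $o(1)$. In particular, $Y/n$ is within $o(1)$ of a uniformly Lipschitz path. A subsequence converges to a solution with $|z(0)|=1$ and $|z(\tau)|\ge1/2$. This contradicts the choice of $\tau$.

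Let $W(y,x)=e^{a|y|}$. For small $a$ and large $n$, the claim, the Cauchy--Schwarz inequality and Lemma \ref{lem:basic} (i) give
\[
P^\tau W\le e^{an/2}+Ce^{-c_\delta n/2+Ca(1+n)} .
\]
Fixing $a$ small enough, we obtain $P^\tau W\le W/2+C$ everywhere. Set
\[
V=\int_0^\tau2^{s/\tau}P^sW\,ds .
\]
Then $2^{t/\tau}P^tV=\int_t^{t+\tau}2^{s/\tau}P^sW\,ds\le V+C$ for $0\le t\le\tau$. Lemma \ref{lem:basic} (i) gives $V\le Ce^{a'|y|}$. Since $E|Y_s-y|\le Cs(1+|y|)$ for $s\le\tau$, Jensen's inequality for small $s$ gives $V\ge ce^{a|y|/2}$.

The $\tau$-skeleton thus satisfies a geometric drift condition whose sublevel sets are small. By Theorem 15.0.1 of \cite{MT}, it is $V$-geometrically ergodic, with a unique invariant law $\Pi$ and $\Pi(V)<\infty$. Uniqueness gives $\Pi P^t=\Pi$ for all $t$. The bound $P^tV\le CV$ for $t\le\tau$ extends the convergence estimate to continuous time. This proves (ii). Statement (iii) follows from (ii) and Lemma \ref{lem:basic} (i).
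\end{proof}

For the converse, we introduce the cost of producing a flow $f\in\R_+^{\cE}$ when the intensities are $w\in\R_+^d$. With $f_{(x)}=\sum_{e^-=x}f_e$, let
\[
I(f,w)=\sum_{e:f_e>0}f_e\log\frac{f_e\,|f|}{f_{(e^-)}\,w_{j(e)}\,Q_e}-|f|+|w| .
\]
This function is positively homogeneous in $(f,w)$. It can be written as
\begin{equation}\label{eq:split}
I(f,w)=I_0(f)-\sum_ef_e\log w_{j(e)}+|w|
\end{equation}
with $I_0$ continuous, where terms with $f_e=0$ are omitted.

\begin{lemma}\label{lem:lower}
Let $\Pi$ be an invariant law, $\ep>0$ and $J\subset\{1,\dots,d\}$. Let $F(t)$, $t\le0$, be a measurable path of circulations supported on edges with types in $J$. Put
\[
z_F(t)=\sum_e\int_0^\infty e^{-sB}b_eF_e(t-s)\,ds,\qquad W_i(t)=\langle a_i,z_F(t)\rangle .
\]
Suppose that $|F(t)|\le Ce^{\ep t}$, that $W_j(t)\ge ce^{\ep t}$ for $j\in J$, and that $|z_F(0)|\ge1/3$. Then
\[
\liminf_{n\to\infty}\frac1n\log\Pi(|y|\ge n/4)\ge-\int_{-\infty}^0I(F(t),W(t))\,dt .
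\]
\end{lemma}

\begin{proof}
Fix a small $\Delta>0$. Below, $C$ does not depend on $\Delta$ or $n$, while $C_\Delta$ and $O(\cdot)$ may depend on $\Delta$. Consider the blocks $(-k\Delta,-(k-1)\Delta]$ for $1\le k\le k_n=\lceil\log n/(\ep\Delta)\rceil$. Let $F^k$ be the average of $F$ over block $k$, $W^k=W(-k\Delta)$ and $\rho_k=e^{-\ep k\Delta}$.

Decompose the circulation $n\Delta F^k$ into simple cycles, round the coefficients down, and add every simple cycle of the multigraph once. We obtain an integer circulation $m^k$ with $m^k_e\ge1$ for all $e$ and $|m^k-n\Delta F^k|\le C$.

Choose $R$ and $x_0$ with $\Pi(|y|\le R,\,x=x_0)>0$. For the stationary process, let $A$ be the following event: the state at time $-k_n\Delta$ lies in this set, and in each block $k$ the events form a closed walk from $x_0$ with edge counts $m^k$. On $A$,
\begin{equation}\label{eq:track}
|Y_t-nz_F(t)|\le C\Delta ne^{\ep t}+C_\Delta,\qquad -k_n\Delta\le t\le0 .
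\end{equation}
Indeed, $e^{-sB}$ and its derivative decay exponentially. The initial state, the rounding, and the omitted flow before time $-k_n\Delta$ contribute at most $C_\Delta$, since $n\rho_{k_n}\le1$. The current block, and the displacement of mass within earlier blocks, contribute at most $C\Delta ne^{\ep t}+C_\Delta$. In particular, $|Y_0|\ge n/4$ on $A$ if $\Delta$ is small and $n$ is large.

We bound the conditional probability of each block given the earlier ones. The BEST theorem \cite{BEST} states that a connected Eulerian directed multigraph with out-degrees $d_x$ has $t_0\prod_x(d_x-1)!$ Eulerian circuits, where $t_0\ge1$ counts the spanning trees oriented towards a fixed vertex. Write $m=m^k$. Suppose that, on $A$ and in this block, $\lambda^j\ge\underline\lambda_j$ and $\sum_j\lambda^j\le\bar\lambda$. Summing the path density over walks and integrating over ordered times, we see that the conditional probability is at least
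\begin{equation}\label{eq:block}
\frac{\prod_x(m_{(x)}-1)!}{\prod_em_e!}\cdot\frac{\Delta^{|m|}}{|m|!}\cdot e^{-\Delta\bar\lambda}\prod_e\big(\underline\lambda_{j(e)}Q_e\big)^{m_e}.
\end{equation}

If $n\rho_k<\sqrt n$, we take $\underline\lambda_j=\min_x\mu_j(x)$, and the logarithm of (\ref{eq:block}) is at least $-O(\sqrt n\log n)$. If $n\rho_k\ge\sqrt n$, then (\ref{eq:track}) and $|\dot z_F(t)|\le Ce^{\ep t}$ allow us to take, for large $n$,
\[
\underline\lambda_j=(1-C\Delta)nW^k_j\quad(j\in J),\qquad \bar\lambda=n(|W^k|+C\Delta\rho_k).
\]
For $j\notin J$, the counts are bounded and we again use the baseline. By Stirling's formula, the logarithm of (\ref{eq:block}) is then at least
\[
-n\Delta I(F^k,W^k)-C\Delta^2n\rho_k-O(\log n).
\]
The pairs $(F^k,W^k)/\rho_k$ lie in a fixed compact set on which $I$ is continuous, so $|I(F^k,W^k)|\le C\rho_k$. There are $O(\log n)$ blocks. Hence
\[
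\liminf_{n\to\infty}\frac1n\log P[A]\ge-\sum_{k\ge1}\Delta I(F^k,W^k)-C\Delta .
\]
We conclude by letting $\Delta\to0$, using Lebesgue's differentiation theorem and dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}, last assertion and \textnormal{(iii)$\Rightarrow$(i)}]
Let $\chi\ge0$, and take the solution of Lemma \ref{lem:back}. Write $f(t)=f(z(t),\pi(t))$ and $w_i(t)=\langle a_i,z(t)\rangle$. Since $z$ is bounded, variation of constants gives $z=z_f$. Therefore
\[
w_i(t)=\sum_e\int_0^\infty h_{ie}(s)f_e(t-s)\,ds .
\]
Let $w^\ep_i(t)$ be the same expression with $e^{-\ep s}h_{ie}(s)$ in place of $h_{ie}(s)$. We first show that
\begin{equation}\label{eq:quad}
I(f(t),w^\ep(t))\le C_2\ep^2,
\end{equation}
where $C_2$ does not depend on $t$ or $\ep$. Since $f_{(x)}=|w|\pi(x)$ and $|f|=|w|$, we have
\[
I(f,w^\ep)=\sum_i\Big(w_i\log\frac{w_i}{w_i^\ep}-w_i+w_i^\ep\Big).
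\]
A term with $w_i=0$ vanishes. Otherwise $w_i^\ep=w_iE[e^{-\ep\xi}]$, where $\xi$ has density $\sum_eh_{ie}(s)f_e(t-s)/w_i$. By Jensen's inequality, the term is at most
\[
w_iE\big[\ep\xi-1+e^{-\ep\xi}\big]\le\frac{\ep^2}2\sum_e\int_0^\infty s^2h_{ie}(s)f_e(t-s)\,ds .
\]
This proves (\ref{eq:quad}), because $f$ is bounded.

Next, let $f^0=\int_{-\infty}^0e^tf(t)dt$, which is a circulation, and $J=\{j(e):f^0_e>0\}$. For $i\in J$, the function $w_i$ is not identically zero. Hence $h_{ie}\not\equiv0$ for some $e$ with $f^0_e>0$. It follows that $u_i=\sum_ef^0_e\int_0^\infty e^{-\ep s}h_{ie}(s)ds$ is positive for $i\in J$. For $\eta>0$, put
\[
F(t)=e^{\ep t}\big(f(t)+\eta f^0\big),\qquad\text{so that}\qquad W(t)=e^{\ep t}\big(w^\ep(t)+\eta u\big).
\]
As $\ep,\eta\to0$, we have $z_F(0)\to z(0)$. Thus Lemma \ref{lem:lower} applies for small $\ep$ and $\eta$, after changing $F$ on a null set. For $j=j(e)\in J$,
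\[
-(f_e+\eta f^0_e)\log(w^\ep_j+\eta u_j)\le-f_e\log w^\ep_j-\eta f^0_e\log(\eta u_j).
\]
By (\ref{eq:split}), it follows that $I(f+\eta f^0,w^\ep+\eta u)\le I(f,w^\ep)+o(1)$ as $\eta\to0$, uniformly in $t$. By homogeneity and (\ref{eq:quad}),
\[
\limsup_{\eta\to0}\int_{-\infty}^0I(F,W)\,dt\le C_2\ep^2\int_{-\infty}^0e^{\ep t}dt=C_2\ep .
\]
Letting $\ep\to0$ proves the last assertion of the theorem.

Finally, suppose (iii). The two-sided stationary process satisfies $|Y_0|\le C\sum_{k\ge0}e^{-ck}N((-k-1,-k])$. By convexity, $|Y_0|$ has an exponential moment. The assertion just proved then excludes $\chi\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cert}]
For $k\ge1$, consider the following system in $z_l\in\R^m$ and probability vectors $\pi_l$, where $-k^2\le l\le0$:
\begin{gather*}
|z_l|\le1,\qquad|z_0|\ge\tfrac12,\qquad\langle a_i,z_l\rangle\ge0\quad(1\le i\le d),\\
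\Big|k(z_{l+1}-z_l)+Bz_l-\sum_ef_e(z_l,\pi_l)b_e\Big|+|\partial f(z_l,\pi_l)|\le\frac{C_0}k\qquad(l<0).
\end{gather*}
If $\chi\ge0$, take the solution of Lemma \ref{lem:back}, put $z_l=z(l/k)$, and let $\pi_l$ be the average of $\pi$ over $[l/k,(l+1)/k]$. The Lipschitz constant of $z$ is bounded explicitly by the coefficients, and $f$ is bilinear. Hence we can compute an integer $C_0$ such that all the systems are feasible whenever $\chi\ge0$.

Conversely, suppose that all are feasible. Their interpolations have a limit that satisfies (\ref{eq:avg}) on $(-\infty,0]$, with $|z|\le1$, $|z(0)|\ge1/2$ and $f\ge0$. Since $z=z_f$, it takes values in $\cC$, and so $\chi\ge0$. Thus $\chi<0$ exactly when one of the systems is infeasible. Each system is semialgebraic over the rationals, so its feasibility is decidable by Tarski's theorem \cite{Tarski}.
\end{proof}

\subsection{Proofs of Section \ref{sec:undec}}
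Fix $\mathfrak M$ and one of the processes $H^\pm$. We first study a round started from $(y,x_0)$. Let $\sigma_1<\sigma_2<\sigma_3<\sigma$ be the ends of its four steps, and put
\[
n=\max(|y|,3),\qquad K=\log n,\qquad Y^*=\sup_{t\le\sigma}|Y_t|,\qquad M^*=\sup_{t\le\sigma}|M_t| .
\]
All estimates are uniform in $y$ for given $n$. The variable $\xi=1-e^{-\sigma_1}$ is uniform on $(0,1)$. The variable $\tau=\sigma-\sigma_3$ is standard exponential and independent of the past at $\sigma_3$. Let $\bar y$ solve $\dot{\bar y}=(G_t-I)\bar y$ with $\bar y_0=y$, where $G_t$ is the random matrix in (\ref{eq:sde}).

\begin{lemma}\label{lem:round}
For every $p\ge1$,
\[
\|\sigma\|_p\le C_pK,\qquad\|M^*\|_p\le C_p\sqrt{nK},\qquad\|Y^*\|_p\le C_pn,
\]
and $\|Y_{\sigma_3}\|_p\le(1+o(1))n$ as $n\to\infty$. Moreover, $\sup_{t\le\sigma}|Y_t-\bar y_t|\le Cn^{2/3}$ on an event $\Omega_n$ with $P[\Omega_n^c]=O(1/n)$.
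\end{lemma}

\begin{proof}
In Steps 1--3, the column sums of $G$ are at most one. Hence $|Y_t|-8t$ is a supermartingale up to $\sigma_3$, and
\begin{equation}\label{eq:mass}
|Y_t|\le n+8t+|M_t|,\qquad t\le\sigma_3 .
\end{equation}
In Step $l+1$, where $l=1,2$, the coordinate $Y^{\mathsf t_l}$ decays deterministically at rate one. Once it is below one, each unit of time contains, with conditional probability bounded below, two ticks with no event of type $\mathsf t_l$ between them. This ends the step. Therefore
\begin{equation}\label{eq:timer}
\sigma_{l+1}-\sigma_l\le\log(1+Y^{\mathsf t_l}_{\sigma_l})+R_l,
\end{equation}
where $R_l$ has an exponential tail, uniformly in $y$. We also have $E|Y_{\sigma_l}|\le n+8E\sigma_l$. Applying Markov's inequality and (\ref{eq:timer}), first for $l=1$ and then for $l=2$, gives $\|\sigma\|_p\le C_pK$.

In Step 4, the drift of $|Y|+\Gamma Y^{\mathsf s}$ is at most $\Gamma$. With (\ref{eq:mass}), this yields $Y^*\le C(n+\sigma+M^*)$. For $p\ge2$, the Burkholder--Rosenthal inequality gives
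\[
\|M^*\|_p\le C+C\|\sigma\|_p^{1/2}\|1+Y^*\|_p^{1/2}\le C\sqrt{K(n+\|M^*\|_p)} .
\]
We apply this first with $\sigma$ truncated, so that all the norms are finite. The remaining moment bounds follow, the last one by (\ref{eq:mass}).

Let $\Omega_n=\{\sigma+M^*\le n^{2/3}\}$. Markov's inequality bounds $P[\Omega_n^c]$. Pathwise, $Y_t-\bar y_t=\int_0^t\mathcal U(t,s)(G_s\mathbf1\,ds+dM_s)$, where $\mathcal U$ is the propagator of the equation for $\bar y$. Over a time $r$, the propagator is $G+e^{-r}(I-G)$ in Step 1 and $e^{-r}(I+rG)$ in Step 4. In Steps 2 and 3, it is diagonal with monotone entries in $(0,1]$. Thus $s\mapsto\mathcal U(t,s)$ is bounded and has bounded total variation, uniformly over paths. Integration by parts completes the proof.
\end{proof}

We note that
\begin{equation}\label{eq:mix}
n\xi/8\le\bar y^i_{\sigma_1}\le n\qquad\text{for every register $i$, if $|y|\ge3$.}
\end{equation}

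\begin{lemma}\label{lem:flag}
As $n\to\infty$, the probability that the flag is raised tends to $1$ if $\mathfrak M$ halts, and to $0$ otherwise.
\end{lemma}

\begin{proof}
Put $\ell=K^{1/10}$. For distinct types $i,j$ and a given period, consider the first event of type $i$ or $j$ after the start of the period. We call it an \emph{upset} if it has type $j$ although $\lambda^j\le K^{-2}\lambda^i$ at that time. The integral of $\lambda^i$ from the start of the period to this event has mean at most one. By the compensation formula, an upset therefore has probability at most $K^{-2}$.

With probability tending to one, all of the following hold:
\begin{enumerate}
\item[(a)] $\Omega_n$ occurs and $\xi\ge16/K$;
\item[(b)] the first $\lceil3K\rceil$ periods have no upset, each has length at most $\ell$, and their total length exceeds $5K/2$;
\item[(c)] Steps 2 and 3 each last at most $K+\ell$.
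\end{enumerate}
Here (c) follows from (\ref{eq:timer}), since both timers are at most $2n$ on $\Omega_n$ before Step 4. We work on these events and take $n$ large. Steps 1--3 then lie within the periods in (b).

By (a) and (\ref{eq:mix}), $Y^{\mathsf t_l}_{\sigma_l}\ge n/K$. Since there is no upset between $\mathsf t_l$ and the clock, Step $l+1$ cannot end while $Y^{\mathsf t_l}\ge K^2$. It thus lasts at least $K-3\log K$, and
\begin{equation}\label{eq:length}
|\sigma_{l+1}-\sigma_l-K|\le\ell,\qquad l=1,2 .
\end{equation}

For a working register $i$, let $D_i(t)=\int_{\sigma_1}^tv_i\,ds$, and let $D_{\mathsf r}=0$. For these five registers and $\sigma_1\le t\le\sigma_3$,
\[
\bar y^i_t=\bar y^i_{\sigma_1}\exp\Big(-\frac{t-\sigma_1}{20}+\frac{D_i(t)}{40}\Big)\ge\frac{2n}Ke^{-(K+\ell)/5}=n^{4/5-o(1)} .
\]
This is much larger than $n^{2/3}$. Hence these intensities exceed $K^2$, and
\[
\log(\lambda^i_t/\lambda^{\mathsf r}_t)=D_i(t)/40+O(\log K).
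\]
Within a period, $D_i$ varies by at most $2\ell$. The absence of upsets now gives the following rule.
\begin{quote}
($*$) If $|D_i|\ge3\ell$ at some time of a period, then the verdict of that period on $i$ is the sign of $D_i$.
\end{quote}

By (\ref{eq:length}), $D_{\mathsf u}(\sigma_2)=\int_0^K(-1)^{N'_t}dt+O(\ell)$, where $N'$ is the clock restarted at $\sigma_1$. Divided by $\sqrt K$, this integral converges in law to $N(0,1)$, by the central limit theorem for a two-state Markov chain. We may therefore also assume that $U=|D_{\mathsf u}(\sigma_2)|$ satisfies
\[
K^{1/3}\le U\le K^{2/3}.
\]
By ($*$), the controller reads the sign of $D_{\mathsf u}(\sigma_2)$ correctly. If it is negative, we replace every $D_i$ by $-D_i$. Step 3 thus starts with $D_{\mathsf u}=U$ and $D_{\mathsf w}=D_{\mathsf c_1}=D_{\mathsf c_2}=0$.

Suppose that $\mathrm{Move}(i;\dots)$ starts with $D_i\ge3\ell$ and is completed. Its last verdict is negative and the preceding one is positive. By ($*$), it ends with $-4\ell<D_i<3\ell$. Its duration is thus the initial value of $D_i$, up to $4\ell$. Consequently, as long as each Move starts in this way, $\mathrm{Add}(i,k)$ adds $kD_{\mathsf u}$ to $D_i$ and $\mathrm{Double}(i)$ doubles $D_i$. Each operation has an error of at most $C\ell$ in every coordinate, and leaves $|D_{\mathsf w}|\le4\ell$.

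Let $\gamma_1(k),\gamma_2(k)$ be the counters of $\mathfrak M$ after $k$ instructions. When the program has completed $k$ instructions and their doublings, put
\[
\delta_k=|2^{-k}D_{\mathsf u}-U|,\qquad\delta'_k=\max_l\big|2^{-k}D_{\mathsf c_l}-(2\gamma_l(k)+1)U\big| .
\]
Initially $\delta_0,\delta_0'\le C\ell$. Suppose that $\delta_k,\delta'_k\le U/10$. In the next instruction, every Move then starts above $3\ell$. After $\mathrm{Add}(\mathsf c_l,-2)$, the value of $2^{-k}D_{\mathsf c_l}$ is within $U/2$ of $(2\gamma_l(k)-1)U$. So the correct branch is taken, by ($*$). Moreover,
\[
\delta_{k+1}\le\delta_k+C2^{-k}\ell,\qquad\delta'_{k+1}\le\delta'_k+4\delta_k+C2^{-k}\ell .
\]
By induction, $\delta_k\le C\ell$ and $\delta'_k\le C(k+1)\ell=o(U)$ for $k\le2\log K$. The doubling after instruction $k$ takes time at least $2^{k-2}U$, so Step 3 ends before $k$ reaches $2\log K$. The simulation is therefore correct throughout Step 3, and a false flag is impossible. If $\mathfrak M$ halts, the whole simulation takes time $O(U)=o(K)$. By (\ref{eq:length}), the flag is then raised.
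\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:undec}]
By Lemma \ref{lem:flag}, it suffices to show that the process is stable if $P[\mathrm{boost}]\to0$ as $n\to\infty$, and transient if $P[\mathrm{boost}]\to1$. Every step ends almost surely, from any initial state. Let $T_0<T_1<\cdots$ be the starting times of the rounds.

\emph{Suppose that $P[\mathrm{boost}]\to0$.} After a damp, $Y_\sigma=e^{-\tau}Y_{\sigma_3}$. Lemma \ref{lem:round} gives, for $p\ge1$,
\[
E|Y_\sigma|^p\le\frac{E|Y_{\sigma_3}|^p}{p+1}+\|Y^*\|_{2p}^p\,P[\mathrm{boost}]^{1/2}\le\Big(\frac12+o(1)\Big)n^p .
\]
Hence $E|Y_\sigma|^p\le\frac23|y|^p+C_p$ for all $y$. Starting from $(0,x_0)$, we get $\sup_kE|Y_{T_k}|^p<\infty$ for all $p$. By Lemma \ref{lem:round}, the integrals $\int_{T_k}^{T_{k+1}}|Y_s|^pds$ are then bounded in $L^2$. The event $T_k\le t$ requires at least $k$ ticks by time $t$, so
\[
E\int_0^t|Y_s|^p\,ds\le C_p\sum_{k\ge0}P[T_k\le t]^{1/2}\le C_p(1+t).
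\]
The time-averaged laws are tight. By Lemma \ref{lem:basic} (i), any limit point is invariant, and by Fatou's lemma it has moments of all orders.

\emph{Suppose that $P[\mathrm{boost}]\to1$.} Put $\zeta=\xi e^{-\tau}/8$. Its joint law with $\tau$ depends neither on $\mathfrak M$ nor on $\Gamma$, and $E\zeta^{-1/2}<\infty$. We fix the integer $\Gamma$ once and for all so that
\begin{equation}\label{eq:Gamma}
E\big[\{\zeta(1+\Gamma\tau)/2\}^{-1/10}\big]<\tfrac12 .
\end{equation}
The coordinate $\bar y^{\mathsf s}$ is constant in Steps 2 and 3. Hence (\ref{eq:mix}) gives $|\bar y_\sigma|\ge n\zeta(1+\Gamma\tau1_{\mathrm{boost}})$. On $\Omega_n\cap\{\zeta\ge n^{-1/4}\}$, $|Y_\sigma|$ is at least half of this bound for large $n$. The complement of this event has probability $O(n^{-1/8})=o(n^{-1/10})$. Also, $E[\zeta^{-1/10}1_{\mathrm{damp}}]\to0$. Thus there is $R$ such that
\[
E\big[(1+|Y_\sigma|)^{-1/10}\big]\le\tfrac12(1+|y|)^{-1/10}\qquad\text{for }|y|>R .
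\]
So $2^k(1+|Y_{T_k}|)^{-1/10}$ is a nonnegative supermartingale until $|Y_{T_k}|\le R$. Almost surely, the sequence $|Y_{T_k}|$ either enters $[0,R]$ or tends to infinity. If it starts above $R'=2^{10}(1+R)$, it enters $[0,R]$ with probability at most $1/2$.

From $|y|\le R$, the next round starts above $R'$ with probability bounded below. Indeed, it suffices that the first unit of time contains exactly $\lceil3R'\rceil$ register events followed by four ticks. Therefore $|Y_{T_k}|$ visits $[0,R]$ only finitely often and tends to infinity almost surely.

Finally, fix any $L>0$. From any state with $|y|\le L$, the next unit of time contains four ticks and no other event with probability bounded below. A round then starts with $|Y|\le L$. By the conditional Borel--Cantelli lemma, $\liminf_t|Y_t|<L$ would force infinitely many such rounds. Hence $|Y_t|\to\infty$ almost surely.
\end{proof}

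\subsection{Proofs of Section \ref{sec:app}}
\begin{proof}[Proof of Corollary \ref{cor:oracle}]
For $k=(j,x)$, let $N^k$ count the events of type $j$ with new mark $x$, and put $Z^k_t(\beta)=\int_{(0,t)}e^{-\beta(t-s)}dN^k_s$. By Theorem \ref{thm:criterion}, the counts on unit intervals are bounded in every $L^p$. The same therefore holds for the suprema over $\beta$ of $Z^k_t(\beta)$ and its $\beta$-derivatives. Convergence in total variation gives a coupling with the stationary ergodic version under which the events eventually coincide. Hence the ergodic theorem applies to the time averages below, uniformly on the compact parameter set.

The likelihood separates over $i$, so we fix $i$ and omit it. Write $\lambda_t(\vartheta)-\lambda_t(\vartheta^*)=\langle\delta,\psi_t(\beta)\rangle$. Here $\delta$ lists $\mu-\mu^*$, all $\alpha_k-\alpha^*_k$, and those $\beta_k-\beta_k^*$ with $\alpha_k^*>0$. The corresponding entries of $\psi_t(\beta)$ are
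\[
1,\qquad Z^k_t(\beta_k),\qquad\alpha^*_k\frac{Z^k_t(\beta_k)-Z^k_t(\beta^*_k)}{\beta_k-\beta^*_k},
\]
the last extended by continuity. Let $\lambda^*_t=\lambda_t(\vartheta^*)$ and $H_t=\sup_\vartheta\lambda_t(\vartheta)$. Taylor's formula for the logarithm gives
\[
l_T(\vartheta)-l_T(\vartheta^*)\le\Big\langle\delta,\int_0^T\frac{\psi_t(\beta)}{\lambda^*_t}(dN_t-\lambda^*_tdt)\Big\rangle-\frac12\int_0^T\frac{\langle\delta,\psi_t(\beta)\rangle^2}{H_t^2}dN_t .
\]
The first integral is $O_p(\sqrt T)$ uniformly in $\beta$, by the one-dimensional Sobolev inequality applied to each entry. The second, divided by $T$, converges uniformly to a quadratic form in $\delta$ that is continuous in $\beta$.

This form is positive definite. If it vanishes at $\delta$, then $\langle\delta,\psi_t(\beta)\rangle$ vanishes identically in the stationary version. This expression is a constant plus $\sum_k\int\varphi_k(t-s)dN^k_s$, with exponential polynomials $\varphi_k$. The jumps of its time derivatives show that all derivatives of each $\varphi_k$ vanish at zero. Thus $\varphi_k=0$, and $\delta=0$ by linear independence.

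It follows that $\delta=O_p(T^{-1/2})$ at the maximizer, both in the full model and in the true submodel. The threshold therefore selects the true submodel with probability tending to one. In that submodel, $\theta^*$ is interior, and the preceding argument with $\beta=\beta^*$ shows that $\Lambda$ is positive definite. The martingale central limit theorem for the score and the uniform ergodic theorem for the Hessian give the normal limit, as in \cite{Ogata}.
\end{proof}

\end{document}
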